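# Entangled states can look random without being incomparable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Kwan and Michelen proved Nielsen's conjecture that, as $n,m\to\infty$, one Haar-random state in $\mathbb C^n\otimes\mathbb C^m$ can almost never be converted to another by local operations and classical communication. We determine how far the Haar measure can be weakened to a $t$-design in this theorem.

As $n,m\to\infty$, the conclusion holds for all approximate $t$-designs with additive error $o(1)$ if and only if $t=\Omega(nm)$. It holds for all those with relative error $o(1)$ if and only if $t=\Omega(\sqrt{nm})$. Below these thresholds there are designs whose states all have the same entanglement spectrum. For exact $t$-designs, with $t$ fixed and $n,m\to\infty$, the largest possible conversion probability lies between two negative powers of $t$, up to constants. We also show that a measurement can distinguish a random pair of states from every comparable pair, with error $o(1)$, if and only if it is given $\omega(nm)$ copies.

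## 1. Introduction

Alice and Bob share a pure state $\psi\in\mathbb C^n\otimes\mathbb C^m$ and would like to share $\phi$ instead. We write $\psi\to\phi$ if they can achieve this with certainty by local operations and classical communication (LOCC). The states are *comparable* if $\psi\to\phi$ or $\phi\to\psi$. Let $\rho_\psi$ be Alice's reduced density matrix, whose eigenvalues form the *entanglement spectrum*. Nielsen [14] showed that $\psi\to\phi$ exactly when the spectrum of $\rho_\phi$ majorises that of $\rho_\psi$.

For an *ensemble* $\mu$, meaning a probability measure on states, put
$$p(\mu)=\mathbb P[\psi\to\phi],\qquad \psi,\phi\text{ independent with law }\mu .$$
Nielsen conjectured that the Haar measure $\sigma$ has $p(\sigma)\to0$ as $n,m\to\infty$. Cunden, Facchi, Florio and Gramegna [7] gave numerical evidence, and Jain, Kwan and Michelen [12] proved the conjecture and asked about extensions to other measures.

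The proof in [12] examines a state only through polynomials of bounded degree. This suggests that any ensemble which imitates the Haar measure on a growing number of copies should do. We show that, for both of the usual notions of approximate imitation, the number of copies has to be a power of the dimension, and we find that power.

Throughout, $2\le n\le m$ and $D=nm$. We write $\mathrm{Sym}^t$ for the symmetric subspace of $(\mathbb C^D)^{\otimes t}$, and $d_t$ for its dimension.

**Definition.** For an ensemble $\mu$, consider the operator $M_t(\mu)=d_t\int|\psi\rangle\langle\psi|^{\otimes t}\,d\mu(\psi)$ on $\mathrm{Sym}^t$, so that $M_t(\sigma)=I$. The *additive* and *relative errors* of $\mu$ as a $t$-design are
$$\varepsilon_t^{\rm add}(\mu)=\frac1{2d_t}\|M_t(\mu)-I\|_1,\qquad \varepsilon_t^{\rm rel}(\mu)=\|M_t(\mu)-I\|_{\rm op}.$$
If they vanish, $\mu$ is an *exact $t$-design*.

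Taking partial traces shows that both errors are nondecreasing in $t$. In asymptotic statements, $(n,m)$ runs through an arbitrary sequence with $n\to\infty$. The order $t$, the ensembles and the states may depend on $(n,m)$.

**Theorem 1.1.** *Let $n,m\to\infty$.*

1. *The condition $\varepsilon^{\rm add}_t(\mu)\to0$ implies $p(\mu)\to0$, for every sequence of ensembles, if and only if $\liminf t/(nm)>0$.*
2. *The condition $\varepsilon^{\rm rel}_t(\mu)\to0$ implies $p(\mu)\to0$, for every sequence of ensembles, if and only if $\liminf t/\sqrt{nm}>0$.*

Below the thresholds, the conclusion fails as badly as it can. Let $\mu_\psi$ be the law of $(U\otimes V)\psi$, where $U,V$ are independent Haar unitaries. Any two samples from $\mu_\psi$ differ by local unitaries, so $p(\mu_\psi)=1$.

**Theorem 1.2.** *Let $\psi$ be Haar-random. Then*
$$\mathbb E\,\varepsilon_t^{\rm add}(\mu_\psi)\le\frac t{nm}\quad\text{for }t\le \frac{nm}2,\qquad\qquad \mathbb E\,\varepsilon_t^{\rm rel}(\mu_\psi)\le\frac{15t^2}{nm}\quad\text{for }t\le\frac{\sqrt{nm}}8 .$$

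Thus a single typical orbit of the local unitary group is an approximate design throughout the range that Theorem 1.1 permits.

*Remark.* The closest earlier example that we know is due to Harrow [10]. For $n=m$, he showed that the orbit of a maximally entangled state has relative error $o(1)$ when $t=o(\sqrt n)$. That orbit cannot have small additive error beyond $t=O(n)$, because a flat spectrum can be recognised from $O(n)$ copies [15]. Theorem 1.2 reaches $o(n)$ and $o(n^2)$ respectively. Two-qubit $2$-designs with constant entanglement spectrum appear in [8], and ensembles that conceal their entanglement are the subject of [1].

*Remark.* One can also make the states inequivalent. Mixing the spectrum of $\psi$ with the flat spectrum, in a very small uniformly random proportion, changes the errors arbitrarily little. Two samples are then always comparable and almost surely inequivalent.

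### 1.1. Exact designs

Exact designs behave quite differently. Let $p_t^*(n,m)$ be the supremum of $p(\mu)$ over exact $t$-designs.

**Theorem 1.3.** *There are absolute constants $c,C>0$ such that for every fixed $t\ge2$, as $n,m\to\infty$,*
$$t^{-C}\le\liminf p_t^*(n,m)\le\limsup p_t^*(n,m)\le Ct^{-c}.$$

In particular, Nielsen's conjecture holds for all exact $t$-designs if and only if $t\to\infty$. We have not tried to optimise the exponents.

### 1.2. Certifying incomparability

A *test* is a joint measurement on $t$ copies each of $\psi$ and $\phi$ which either accepts (declares the states incomparable) or rejects. Let $\delta_1$ be its largest probability of accepting a comparable pair. Let $\delta_2$ be its probability of rejecting two independent Haar-random states.

**Theorem 1.4.** *Every test satisfies $\delta_1+\delta_2\ge1-\big(t/(nm)\big)^2$. As $n,m\to\infty$, tests with $\delta_1+\delta_2\to0$ exist if and only if $t/(nm)\to\infty$.*

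So confirming the theorem of [12] on a random pair takes as many copies as learning both states with fidelity $1-o(1)$ [11]. See [6, 15] for other lower bounds on testing spectra.

### 1.3. Discussion of proof ideas

Passing from an ensemble to $t$ copies damps its spherical harmonics of degree $k$ exponentially in $k$. For an orbit, only harmonics invariant under local unitaries matter. The number of these is at most the number of partitions of $k$, whatever the dimension. Summing the resulting series gives Theorem 1.2 and the lower bounds in Theorem 1.4.

For the positive half of Theorem 1.1 we use the method of [12]: many nearly independent convex statistics are unlikely all to be ordered the same way. The new task is to prove a central limit theorem for such statistics under an arbitrary approximate design. In the additive case, we show that tomography acts on the statistics as an Ornstein–Uhlenbeck kernel, which can be inverted. In the relative case, we recover them from moments of inverse characteristic polynomials. Neither argument gives a rate of convergence.

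For the lower bound in Theorem 1.3, we keep the first $t$ power sums of a random spectrum and discard the rest of its randomness. Majorisation then becomes positivity of a random trigonometric polynomial.

## 2. Orbits are approximate designs

### 2.1. Harmonics and invariants

The *symbol* of a Hermitian operator $A$ on $\mathrm{Sym}^k$ is the function $\psi\mapsto\langle\psi^{\otimes k}|A|\psi^{\otimes k}\rangle$. It determines $A$. Let $\mathcal P_k\subset L^2(\sigma)$ be the space of these symbols. Then $\mathcal P_{k-1}\subseteq\mathcal P_k$, and an exact $t$-design is an ensemble that agrees with $\sigma$ on $\mathcal P_t$.

Put $\mathcal H_0=\mathcal P_0$ and $\mathcal H_k=\mathcal P_k\ominus\mathcal P_{k-1}$. After complexification these are the spherical harmonics of bidegree $(k,k)$, which are inequivalent irreducible representations of $\mathrm U(D)$ [17, Chapter 12]. Define
$$T_tf=d_t\int f(\phi)\,|\phi\rangle\langle\phi|^{\otimes t}\,d\sigma(\phi),\qquad B_tf(\psi)=d_t\int|\langle\psi,\phi\rangle|^{2t}f(\phi)\,d\sigma(\phi).$$
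The function $B_tf$ is the symbol of $T_tf$, so
$$\operatorname{tr}(T_tf\;T_tg)=d_t\langle f,B_tg\rangle.\tag{2.1}$$
The operator $B_t$ is the Berezin transform [2], and its spectrum is classical. Write $(x)_k=x(x+1)\cdots(x+k-1)$, so that $d_t=(D)_t/t!$, and put $q=t/(t+D)$.

**Fact 2.1.** *On $\mathcal H_k$, the operator $B_t$ is multiplication by*
$$\beta_k(t)=\frac{t(t-1)\cdots(t-k+1)}{(D+t)_k}\le q^k .$$

*Proof.* By Schur's lemma it suffices to consider $f(z)=z_1^k\bar z_2^k$. Replacing $\sigma$ by the standard complex Gaussian measure multiplies the integral by $(D)_{t+k}$. By Wick's formula the Gaussian integral is $t!\,t(t-1)\cdots(t-k+1)f(\psi)$. ∎

Let $G=\mathrm U(n)\times\mathrm U(m)$, and let a superscript $G$ denote invariant functions. The Cauchy identity [13] decomposes $\mathrm{Sym}^k$ into the inequivalent irreducible representations $S_\pi(\mathbb C^n)\otimes S_\pi(\mathbb C^m)$, where $\pi$ runs over partitions of $k$ with at most $n$ parts. The symbol of the projection onto a summand is a multiple of the Schur polynomial $s_\pi(\rho_\psi)$.

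Hence $\mathcal P_k^G$ consists of the symmetric polynomials of degree at most $k$ in the entanglement spectrum, and its dimension is the number of such partitions. The numbers $b_k=\dim\mathcal H_k^G$ therefore satisfy
$$\Phi(x):=\sum_{k\ge0}b_kx^k=\prod_{j=2}^n\frac1{1-x^j}.\tag{2.2}$$
In particular $b_0=1$ and $b_1=0$. For $k\ge2$ we have $b_k\le2^{k-2}$, the number of compositions of $k$ with first part at least $2$.

**Lemma 2.2.** *If $f\in\mathcal H_k^G$ and $k\le t$, then $\|T_tf\|_{\rm op}\le(et/\sqrt D)^k\|f\|_2$.*

*Proof.* The function $f$ is the symbol of $A=T_kf/\beta_k(k)$, and (2.1) gives
$$\operatorname{tr}A^2=\frac{d_k}{\beta_k(k)}\|f\|_2^2=\frac{(D)_{2k}}{k!^2}\|f\|_2^2\le\frac{(D+t)^{2k}}{k!^2}\|f\|_2^2 .$$
By the hook-content formula,
$$\dim S_\pi(\mathbb C^n)\ge\frac1{k!}\prod_{(i,j)\in\pi}(n+j-i)\ge\frac{(n/e)^k}{k!},$$
since a column of height $h\le n$ contributes at least $n(n-1)\cdots(n-h+1)\ge(n/e)^h$. The same bound holds with $m$ in place of $n$.

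As $A$ commutes with $G$, each of its eigenvalues thus has multiplicity at least $(D/e^2)^k/k!^2$. It follows that $\|A\|_{\rm op}\le(e(D+t)/\sqrt D)^k\|f\|_2$. Finally, $T_tf$ is the compression of $\beta_k(t)\,A\otimes I$ to $\mathrm{Sym}^t$, because the two operators have the same symbol. Now use $\beta_k(t)\le q^k$. ∎

### 2.2. The moments of an orbit

*Proof of Theorem 1.2.* Let $K_k(\psi,\phi)=\sum_i e_i(\psi)e_i(\phi)$, where $(e_i)$ is an orthonormal basis of $\mathcal H_k^G$. Then $\|K_k(\psi,\cdot)\|_2^2=K_k(\psi,\psi)$, which has mean $b_k$.

Averaging over $G$ projects $\mathcal P_t$ orthogonally onto $\mathcal P_t^G$. So on $\mathcal P_t$, integration against $\mu_\psi$ agrees with integration against $\sum_{k\le t}K_k(\psi,\cdot)\,d\sigma$. This gives
$$M_t(\mu_\psi)=I+\sum_{k=2}^tT_tK_k(\psi,\cdot).\tag{2.3}$$
By (2.1) and Fact 2.1,
$$\frac1{d_t}\operatorname{tr}\big(M_t(\mu_\psi)M_t(\mu_\phi)\big)=1+\sum_{k=2}^t\beta_k(t)K_k(\psi,\phi).\tag{2.4}$$
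Take $\phi=\psi$ and apply Cauchy–Schwarz. For $t\le D/2$ we obtain
$$\big(2\,\mathbb E\,\varepsilon_t^{\rm add}(\mu_\psi)\big)^2\le\frac1{d_t}\mathbb E\operatorname{tr}\big(M_t(\mu_\psi)-I\big)^2=\sum_{k=2}^t\beta_k(t)b_k\le\frac{q^2}{1-2q}=\frac{t^2}{D^2-t^2},$$
which implies the first bound.

For the second, put $y=et/\sqrt D\le e/8$. By (2.3) and Lemma 2.2,
$$\mathbb E\,\varepsilon_t^{\rm rel}(\mu_\psi)\le\sum_{k\ge2}y^k\sqrt{b_k}\le\frac{y^2}{1-\sqrt2\,y}\le\frac{15t^2}D.\qquad∎$$

## 3. Proof of the threshold theorem

The "only if" statements in Theorem 1.1 follow from Theorem 1.2. Along a subsequence on which the relevant ratio tends to zero we use a suitable orbit, and elsewhere we use $\sigma$. This section proves the "if" statements. We pass to subsequences freely.

### 3.1. Linear statistics and convexity

Put $\lambda_*=(n+m)/D$ and $X=X_\psi=\sqrt D(\rho_\psi-\lambda_*I)$. The trace $\operatorname{tr}X=-n^2/\sqrt D\ge-n$ does not depend on $\psi$. Let $\lambda_1\ge\dots\ge\lambda_n$ and $x_1\ge\dots\ge x_n$ be the eigenvalues of $\rho_\psi$ and $X$, and let $\omega_\psi=\sum_i\lambda_i\delta_{x_i}$.

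We use the Chebyshev polynomials $\Gamma_j(2\cos\theta)=2\cos j\theta$ and $U_{j-1}=\Gamma_j'/j$. The latter are orthonormal for the semicircle law $\omega$ on $[-2,2]$. Let $g_2,g_3,\dots$ be independent standard real Gaussians. For $f\in C^1[-2,2]$ define
$$\hat f_j=\frac1\pi\int_0^\pi f(2\cos\theta)\cos j\theta\,d\theta,\qquad Z(f)=\sum_{j\ge2}\sqrt j\,\hat f_j\,g_j .$$
The map $Z$ vanishes on affine functions, and Parseval's identity gives
$$\|Z(f)\|_2\le\sup_{[-2,2]}|f'|.\tag{3.1}$$

The next theorem collects standard facts about Wishart matrices. In Appendix A we deduce it from [3], with no restriction on $m/n$.

**Theorem 3.1.** *Let $\psi$ be Haar-random, and let $n,m\to\infty$.*

1. *In probability, $\|X\|_{\rm op}\le2+o(1)$ and $\omega_\psi\to\omega$ weakly.*
2. *There are constants $c_j=c_j(n,m)$ such that the functions*
$$\xi_j(\psi)=\big(\operatorname{tr}\Gamma_j(X)-c_j\big)/\sqrt j\qquad(j\ge2)$$
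*converge jointly to $(g_j)$, in distribution and in all mixed moments.*
3. *Fix Lipschitz functions $f_1,\dots,f_\ell$ on $\mathbb R$ that are $C^1$ on $[-3,3]$. The variables $\operatorname{tr}f_i(X)-\mathbb E\operatorname{tr}f_i(X)$ converge jointly in distribution to $Z(f_i)$, and their joint Laplace transforms converge too.*

The function $x^{2r}$ has coefficient $\binom{2r}{r+j}$ at index $2j$, and its odd coefficients vanish. Put $\tau_j=(r+j)(s+j)\binom{2r}{r+j}\binom{2s}{s+j}$. Then $\tau_j-\tau_{j+1}=2j(r+s)\binom{2r}{r+j}\binom{2s}{s+j}$, and summing over $j\ge 0$ gives
$$\mathbb E\,Z(x^{2r})Z(x^{2s})=\frac{rs}{r+s}\binom{2r}r\binom{2s}s.$$
So the normalised variables $Z_r=Z(x^{2r})/\|Z(x^{2r})\|_2$ satisfy
$$\mathbb E\,Z_rZ_s=\frac{2\sqrt{rs}}{r+s}.\tag{3.2}$$

Let $Y_r(\psi)$ be obtained from $Z_r$ by replacing each $g_j$ with $\xi_j(\psi)$. It is an increasing affine function of $\operatorname{tr}X^{2r}$, and lies in $\mathcal P_{2r}$.

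By Nielsen's theorem and the Hardy–Littlewood–Pólya inequality, $\psi\to\phi$ implies $\operatorname{tr}f(X_\psi)\le\operatorname{tr}f(X_\phi)$ whenever $f$ is convex on an interval containing both spectra. In particular it implies $Y_r(\psi)\le Y_r(\phi)$. The following lemma isolates the argument of [12].

**Lemma 3.2.** *Let $\mathcal F$ be a fixed family of $C^1$ convex functions on an interval $J\supseteq[-2,2]$. Suppose that each $Z(x^{2r})$ lies in the $L^2$-closure of $\{Z(f):f\in\mathcal F\}$. Suppose that under $\mu$ the spectrum of $X$ lies in $J$ with probability $1-o(1)$, and that the statistics $\operatorname{tr}f(X)$, $f\in\mathcal F$, converge jointly in distribution to $Z(f)$ after deterministic centring. Then $p(\mu)\to0$.*

*Proof.* Fix $\ell$. By (3.2) and the closure assumption, there are $f_1,\dots,f_\ell\in\mathcal F$ such that the correlation matrix of the $Z(f_i)$ is arbitrarily close to the identity. If $Z'$ is an independent copy of $Z$, we may therefore arrange that
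$$\limsup p(\mu)\le\mathbb P[Z(f_i)\le Z'(f_i)\text{ for all }i\le\ell]\le2^{1-\ell}.$$
Now let $\ell\to\infty$. ∎

### 3.2. Additive error

Given $\psi$, let $\hat\psi$ have density $d_t|\langle\psi,\cdot\rangle|^{2t}$ with respect to $\sigma$. This is the outcome of the covariant measurement on $\psi^{\otimes t}$ [11], and $\mathbb Ef(\hat\psi)=B_tf(\psi)$. Measurements do not increase trace distance. So if $\psi\sim\mu$, the law of $\hat\psi$ is within $\varepsilon_t^{\rm add}(\mu)$ of $\sigma$ in total variation.

**Lemma 3.3.** *For every state $\psi$, every $t\ge0$, every nonzero $f\in\mathcal P_k$, and all $k,r\ge1$ and $\eta>0$,*
$$\mathbb P\big[|f(\hat\psi)|\le\eta\,\|f(\hat\psi)\|_r\big]\le Crk\,\eta^{1/(2k)},$$
*where $C$ is an absolute constant.*

*Proof.* Carbery and Wright [5, Theorem 8] proved that $\mathbb P[|f(z)|\le\eta\|f(z)\|_r]\le C'rd\,\eta^{1/d}$ when $z$ has a log-concave density and $f$ is a nonzero polynomial of degree at most $d$.

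Choose coordinates in which $\psi$ is the first basis vector. Let $z\in(0,\infty)\times\mathbb C^{D-1}$ have the log-concave density proportional to $z_1^{2t+1}e^{-|z|^2}$. Then $z/|z|$ is independent of $|z|$, and up to a phase it is distributed as $\hat\psi$. Regard $f$ as a homogeneous polynomial of degree $2k$, so that $f(z)=|z|^{2k}f(\hat\psi)$.

With probability at least $1/2$, the factor $|z|^{2k}$ is at most twice its $L^r$ norm. By independence, the probability in the lemma is at most $2\,\mathbb P[|f(z)|\le2\eta\|f(z)\|_r]$. ∎

**Lemma 3.4.** *Suppose $q\to q_0\in(0,1]$. Let $\psi$ be any deterministic sequence of states, and fix $L\ge2$.*

1. *If $\max_{j\le L}|\xi_j(\psi)|\to\infty$, then $\max_{j\le L}|\xi_j(\hat\psi)|\to\infty$ in probability.*
2. *If $\xi_j(\psi)\to z_j\in\mathbb R$ for every $j$, then $(\xi_j(\hat\psi))_j$ converges in distribution to $\big(q_0^jz_j+(1-q_0^{2j})^{1/2}g_j\big)_j$.*
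3. *If $q_0=1$ and $\max_{j\le2L}|\xi_j(\psi)|$ is bounded, then $\xi_j(\hat\psi)-\xi_j(\psi)\to0$ in probability for all $j\le L$.*

*Proof.* For a finitely supported multi-index $a=(a_2,a_3,\dots)$, put $|a|=\sum_jja_j$. Let $H_a$ be the corresponding product of orthonormal Hermite polynomials. Power sums generate the symmetric polynomials, so the functions $H_a(\xi)$ with $|a|\le k$ span $\mathcal P_k^G$. For fixed $k$, their Gram matrix in $L^2(\sigma)$ tends to the identity by Theorem 3.1(2).

Let $|a|=k$. The projection $R$ of $H_a(\xi)$ onto $\mathcal P_{k-1}$ lies in $\mathcal P_{k-1}^G$, and hence has norm $o(1)$. Since $H_a(\xi)-R\in\mathcal H_k$, we have
$$(B_t-\beta_k(t))H_a(\xi)=(B_t-\beta_k(t))R.$$
The right side is again an element of $\mathcal P_{k-1}^G$ of norm $o(1)$. Expanding it in our almost orthonormal basis gives
$$\mathbb E\,H_a(\xi(\hat\psi))=\beta_{|a|}(t)\,H_a(\xi(\psi))+\sum_{|b|<|a|}o(1)\,H_b(\xi(\psi)).\tag{3.3}$$
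This is an identity between polynomials. It holds at every state $\psi$, and the coefficients $o(1)$ do not depend on $\psi$. Also $\beta_k(t)\to q_0^k$.

For (1), every subsequence has a further subsequence on which, for some $j\le L$, the values $\xi_2(\psi),\dots,\xi_{j-1}(\psi)$ are bounded and $|\xi_j(\psi)|\to\infty$. Then (3.3) gives $|\mathbb E\xi_j(\hat\psi)|\to\infty$. Lemma 3.3 with $r=1$ shows that $|\xi_j(\hat\psi)|\to\infty$ in probability.

For (2), the right side of (3.3) tends to $q_0^{|a|}H_a(z)$. By Mehler's formula, this is the expectation of $H_a$ under the stated Gaussian law. The method of moments applies.

For (3), apply (3.3) to the Hermite polynomials of degrees one and two in $\xi_j$. This gives $\mathbb E(\xi_j(\hat\psi)-\xi_j(\psi))^2\to0$. ∎

*Proof of Theorem 1.1(1).* We may assume $q\to q_0\in(0,1]$. Let $\psi\sim\mu$. Since $\varepsilon_t^{\rm add}(\mu)\to0$, Theorem 3.1(2) shows that $\xi(\hat\psi)$ converges in distribution to a standard Gaussian sequence.

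By Lemma 3.4(1), for all $L$ and $K$ there is $K'$ with the following property. For large $n$, every state with $\max_{j\le L}|\xi_j(\psi)|>K'$ has $\max_{j\le L}|\xi_j(\hat\psi)|>K$ with probability at least $1/2$. Therefore $\xi(\psi)$ is tight.

Let $z$ be a subsequential limit in distribution of $\xi(\psi)$, taken independent of $g$. By Skorokhod's representation theorem and Lemma 3.4(2), the sequence $\big(q_0^jz_j+(1-q_0^{2j})^{1/2}g_j\big)_j$ is standard Gaussian. Dividing characteristic functions, and using $q_0>0$, shows that $z$ is standard Gaussian too. Lemma 3.2 now applies with $J=\mathbb R$ and $\mathcal F=\{x^{2r}:r\ge1\}$. ∎

### 3.3. Relative error

In this subsection $\varepsilon_t^{\rm rel}(\mu)\to0$ and $n$ is large. After decreasing $t$, we may assume that $t=\lceil c\sqrt D\rceil$ for a constant $c\in(0,1/2]$.

If $P$ is the symbol of a positive semidefinite operator on $\mathrm{Sym}^t$, then
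$$\int P\,d\mu=(1+o(1))\int P\,d\sigma.\tag{3.4}$$
This covers all positive mixtures of products of at most $t$ factors $\langle v,\rho_\psi v\rangle$. The complete symmetric polynomials satisfy $h_s(\rho)=\binom{n+s-1}s\mathbb E_v\langle v,\rho v\rangle^s$, where $v$ is a uniform unit vector in $\mathbb C^n$. So (3.4) also covers positive combinations of products of the $h_s(\rho_\psi)$ of total degree at most $t$.

We first exclude large eigenvalues. Put
$$w=e^{9/c},\qquad\Lambda=\lambda_*+w/\sqrt D,\qquad\mathcal G=\{\psi:\lambda_1\le\Lambda\}=\{\psi:x_1\le w\}.$$

**Lemma 3.5.** *For $\nu\in\{\mu,\sigma\}$ we have $\int(\lambda_1/\Lambda)^{t/3}\,d\nu\le e^{-n}$. In particular $\nu(\mathcal G)\to1$.*

*Proof.* With probability $2^{1-n}$, the squared overlap of $v$ with a given top eigenvector of $\rho$ is at least $1/2$. Conditionally on this event, the mean of $n\langle v,\rho v\rangle$ is at least
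$$\frac n2\Big(\lambda_1+\frac{1-\lambda_1}{n-1}\Big)\ge\frac23+\frac{n\lambda_1}3\ge(n\lambda_1)^{1/3},$$
where we used $n\ge4$ and $n\lambda_1\ge1$. Jensen's inequality gives $(n\lambda_1)^{t/3}\le2^{n-1}\mathbb E_v(n\langle v,\rho v\rangle)^t$.

Under $\sigma$, the variable $\langle v,\rho v\rangle$ has law $\mathrm{Beta}(m,D-m)$. So the $t$-th moment of $n\langle v,\rho v\rangle$ is $n^t(m)_t/(D)_t\le e^{t^2/(2m)}\le e^{n/2}$. By (3.4), we get $\int(n\lambda_1)^{t/3}\,d\nu\le e^{2n}$.

On the other hand $n\Lambda\ge1+w\sqrt{n/m}\ge w^{\sqrt{n/m}}$, so $(n\Lambda)^{t/3}\ge w^{cn/3}=e^{3n}$. ∎

Let $a_0=1/(4w)$, and note that $a_0\le c/36$. For $0<\alpha\le a_0$ define the Lipschitz function $f_\alpha(x)=-\log(1-\alpha\min(x,w))$, and put
$$F_\alpha=\mathbf 1_{\mathcal G}\exp\Big(\operatorname{tr}f_\alpha(X)-\int\operatorname{tr}f_\alpha(X)\,d\sigma\Big),\qquad E_\alpha=e^{Z(f_\alpha)}.$$

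**Lemma 3.6.** *Fix $\alpha_1,\dots,\alpha_\ell>0$ with $a=\sum_i\alpha_i\le a_0$. Then $\int\prod_iF_{\alpha_i}\,d\mu\to\mathbb E\prod_iE_{\alpha_i}$.*

*Proof.* With $\sigma$ in place of $\mu$, this follows from Theorem 3.1(3). It therefore suffices to show that $R=\mathbf 1_{\mathcal G}\prod_i\det(I-\alpha_iX)^{-1}$ satisfies $\int R\,d\mu=(1+o(1))\int R\,d\sigma$. Note that $R\ge e^{a\operatorname{tr}X}\ge e^{-an}$ on $\mathcal G$.

Put $u_i=(\lambda_*+1/(\alpha_i\sqrt D))^{-1}$, so that $I-u_i\rho=(1-u_i\lambda_*)(I-\alpha_iX)$. On $\mathcal G$ we have $\det(I-u_i\rho)^{-1}=\sum_su_i^sh_s(\rho)$. Truncating the product of these series gives
$$P=\prod_i(1-u_i\lambda_*)^n\sum_{s_1+\dots+s_\ell\le t/3}\ \prod_iu_i^{s_i}h_{s_i}(\rho),$$
a function to which (3.4) applies.

On $\mathcal G$, the ratio $P/R$ equals $\mathbb P[N\le t/3]$, where $N$ is a sum of independent geometric variables with means
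$$\frac{u_i\lambda_k}{1-u_i\lambda_k}=\frac{\alpha_i\sqrt D\,\lambda_k}{1-\alpha_ix_k}\le2\alpha_i\sqrt D\,\lambda_k\qquad(i\le\ell,\ k\le n).$$
Thus $\mathbb EN\le2a\sqrt D\le t/6$. Since $\Lambda=O(1/n)$, we also have $\operatorname{Var}N\le(1+2\sqrt D\Lambda)\,\mathbb EN=o(t^2)$. Chebyshev's inequality gives $P=(1-o(1))R$ uniformly on $\mathcal G$.

Outside $\mathcal G$, the bound $h_s(\rho)\le(\lambda_1/\Lambda)^sh_s(\Lambda I)$ yields
$$P\le(\lambda_1/\Lambda)^{t/3}\prod_i(1-\alpha_iw)^{-n}\le(\lambda_1/\Lambda)^{t/3}e^{n/2}.$$
By Lemma 3.5, this region contributes at most $e^{-n/2}=o(e^{-an})$ to $\int P\,d\nu$ for $\nu\in\{\mu,\sigma\}$. Hence $\int P\,d\nu=(1+o(1))\int R\,d\nu$ for both measures, and (3.4) finishes the proof. ∎

Lemma 3.6 supplies only finitely many moments of each $F_\alpha$. Analyticity in $\alpha$ makes up for this. Let $\mathcal A=\mathbb Q\cap(0,a_0/4)$.

**Lemma 3.7.** *Under $\mu$, the family $(F_\alpha)_{\alpha\in\mathcal A}$ converges in distribution to $(E_\alpha)_{\alpha\in\mathcal A}$.*

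*Proof.* By Lemma 3.6 the family is tight. Let $(\tilde F_\alpha)$ be a subsequential limit. Products with $\sum_i\alpha_i\le a_0/2$ are bounded in $L^2(\mu)$, so
$$\mathbb E\prod_i\tilde F_{\alpha_i}=\mathbb E\prod_iE_{\alpha_i}\qquad\text{whenever }\sum_i\alpha_i\le a_0/2.\tag{3.5}$$

By (3.1) we have $Z(f_\alpha)=\sum_{k\ge1}\alpha^kZ(x^k)/k$ with $\|Z(x^k)\|_2\le k2^{k-1}$. Hence $\exp(\sum_k4^{-k}|Z(x^k)|/k)$ has finite moments of all orders. It follows that $E_\alpha=\sum_k\alpha^ke_k$, where the power series converges absolutely in every $L^p$, $p<\infty$, for $\alpha\le1/4$. Here $e_0=1$, and $e_k-Z(x^k)/k$ is a polynomial in the $Z(x^j)$ with $j<k$.

For small rational $\delta>0$, let $\Delta_\delta^k$ denote the divided difference at the nodes $\delta,2\delta,\dots,(k+1)\delta$. As $\delta\to0$, we have $\Delta_\delta^kE\to e_k$ in every such $L^p$. By (3.5), the families $\tilde F$ and $E$ have the same Gram matrix. So $\Delta^k_\delta\tilde F$ converges in $L^2$ to some $\tilde e_k$, and $\tilde F_\alpha=\sum_k\alpha^k\tilde e_k$ in $L^2$.

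Once $\delta$ is small enough, (3.5) shows that any given mixed moment of the $\Delta_\delta^k\tilde F$ equals that of the $\Delta_\delta^kE$. These moments stay bounded, so by uniform integrability $(\tilde e_k)$ and $(e_k)$ have the same mixed moments. A triangular polynomial bijection turns $(e_k)$ into a Gaussian sequence, so these moments determine the law. Thus $(\tilde e_k)$ is distributed as $(e_k)$, and $\tilde F$ as $E$. ∎

*Proof of Theorem 1.1(2).* Let $\mathcal F$ consist of those finite linear combinations of the $f_\alpha$, $\alpha\in\mathcal A$, that are convex on $J=(-\infty,w]$. Take logarithms in Lemma 3.7 and use Lemma 3.5. This verifies every hypothesis of Lemma 3.2 except the closure condition.

For $x\in J$ put $s=1/(w+1-x)\in(0,1]$. With $y=\alpha^{-1}-w-1$ we have
$$(w+1-x)^2f_\alpha''(x)=(1+ys)^{-2}.$$
As $\alpha$ ranges over $\mathcal A$, these functions of $s$ span a dense subspace of $C[0,1]$. Indeed, a signed measure annihilating them annihilates $(1+ys)^{-2}$ for all $y>-1$, by analyticity. Expanding at $y=0$ then shows that all its moments vanish.

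Fix $r$ and $\eta>0$. Choose a strictly positive continuous function of $s\in[0,1]$ that equals $(w+1-x)^2((x^{2r})''+\eta)$ when $x\in[-2,2]$. Approximating it uniformly gives $f\in\mathcal F$ with $|f''-(x^{2r})''|\le2\eta$ on $[-2,2]$. Since $Z$ vanishes on affine functions, (3.1) gives $\|Z(f)-Z(x^{2r})\|_2\le4\eta$. This proves the closure condition. ∎

## 4. Exact designs

*Proof of the upper bound in Theorem 1.3.* The polynomial
$$\chi(y)=1+\tfrac14y(y-1)^2(2y+3)=\tfrac14(y+1)^2(2y^2-5y+4)$$
is nonnegative on $\mathbb R$ and at least $1$ on $[0,\infty)$. Its mean under $\mathcal N(0,1/3)$ is $5/6$.

We may assume that $t$ is large. Put $A=41^2$, $\ell=\lfloor\log_A(t/16)\rfloor$ and $r_i=A^i$. For independent $\psi,\phi\sim\mu$,
$$p(\mu)\le\mathbb E\prod_{i=1}^\ell\chi\Big(\frac{Y_{r_i}(\phi)-Y_{r_i}(\psi)}{\sqrt{6.6}}\Big).$$
Since $8\sum_ir_i\le t$, the integrand lies in $\mathcal P_t\otimes\mathcal P_t$. For an exact $t$-design we may therefore replace $\mu$ by $\sigma$, and then pass to the Gaussian limit by Theorem 3.1(2).

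By (3.2), the off-diagonal row sums of the covariance matrix of $(Z_{r_i})$ are at most $4/(\sqrt A-1)=1/10$. So the limiting covariance matrix of the arguments of $\chi$ lies between $\frac9{11}\cdot\frac13I$ and $\frac13I$. Their density is thus at most $(11/9)^{\ell/2}$ times that of $\mathcal N(0,I/3)$. We conclude that
$$\limsup p_t^*(n,m)\le\Big(\tfrac56\sqrt{11/9}\Big)^\ell\le0.93^\ell\le Ct^{-c}.\qquad∎$$

For the lower bound, given $v=(v_2,\dots,v_t)$, define $Q_v=\sum_jv_jj^{-1/2}U_{j-1}$ and
$$\mathcal L_v(\theta)=\frac\pi2\int_{2\cos\theta}^2Q_v\,d\omega=\sum_{j=2}^t\frac{v_j}{\sqrt j}\,s_j(\theta),\qquad s_j(\theta)=\int_0^\theta\sin j\varphi\,\sin\varphi\,d\varphi .$$
Note that $\mathcal L_v(0)=\mathcal L_v(\pi)=0$. Call $v$ *good* if for some $\eta>0$ we have $\mathcal L_v(\theta)\ge\eta\sin^3\theta$ on $[0,\pi]$. The next lemma is proved in Section 6.

**Lemma 4.1.** *For $t\ge2$, the vector $(g_2,\dots,g_t)$ is good with probability at least $t^{-C}$, where $C$ is an absolute constant.*

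*Proof of the lower bound in Theorem 1.3.* Fix $t$ and $K$, and write $\xi=(\xi_2,\dots,\xi_t)$. By Theorem 3.1 there is a deterministic sequence of states $\psi^0$ such that $\xi(\psi^0)$ is bounded, $\|X_{\psi^0}\|_{\rm op}\le2+o(1)$ and $\omega_{\psi^0}\to\omega$. Let $\lambda_i$ and $x_i$ be the eigenvalues associated with $\psi^0$. For $y\in\mathbb R^{t-1}$ put
$$\bar Q_y=Q_y-\int Q_y\,d\omega_{\psi^0},\qquad\lambda_i(y)=\lambda_i\big(1+\bar Q_y(x_i)/\sqrt D\big).$$
This moves $x_i$ to $x_i+\lambda_i\bar Q_y(x_i)$. For bounded $y$ and large $n$, the vector $\lambda(y)$ is a probability vector. It is still in decreasing order, since the map $x\mapsto x+(\lambda_*+x/\sqrt D)\bar Q_y(x)$ has derivative $1+O(1/n)$ on $[-3,3]$.

As $\lambda_i=O(1/n)$, Taylor's formula shows that the value of $\xi_j$ at the spectrum $\lambda(y)$ is
$$\xi_j(\psi^0)+\sqrt j\int U_{j-1}\bar Q_y\,d\omega_{\psi^0}+O(1/n)=\xi_j(\psi^0)+y_j+o(1),$$
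uniformly for bounded $y$. The error term is a polynomial in $y$ of bounded degree, so its derivatives are also $o(1)$. By the contraction principle, for $z\in[-K,K]^{t-1}$ there is a continuous choice of $y(z)=z-\xi(\psi^0)+o(1)$ such that $\xi$ takes exactly the value $z$ at $\lambda(y(z))$.

Define $\mu$ as follows. Sample $\psi\sim\sigma$ and let $z=\xi(\psi)$. If $z\in[-K,K]^{t-1}$, output a uniform state from the orbit with spectrum $\lambda(y(z))$. Otherwise output $\psi$. Then $\mu$ is $G$-invariant, and $\xi$ has the same law under $\mu$ and $\sigma$. Every element of $\mathcal P_t^G$ is a polynomial in $\xi$, so $\mu$ is an exact $t$-design.

Now consider two sequences $z,z'$ in the cube such that $z'-z$ tends to a good vector $v$. We claim that $\lambda(y(z'))$ eventually majorises $\lambda(y(z))$. Writing $Q=\bar Q_{y(z')-y(z)}$, we need
$$\sum_{i\le k}\lambda_iQ(x_i)\ge0\qquad\text{for all }k.$$
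We have $Q\to Q_v$ uniformly on $[-3,3]$, and goodness implies $Q_v(2)>0>Q_v(-2)$. Fix a sufficiently small $\eta>0$. There are three cases.

- If $x_k\ge2-\eta$, all terms of the sum are nonnegative.
- If $x_k\le-2+\eta$, the terms with $i>k$ are nonpositive, while the full sum is zero.
- Otherwise the sum equals $\int_{x_k}^2Q_v\,d\omega+o(1)$ uniformly in $k$, since $\omega$ has no atoms. This integral is bounded below by a positive constant.

The claim follows. By Theorem 3.1(2), Skorokhod's representation theorem and Fatou's lemma, $\liminf p(\mu)$ is at least the probability that two independent standard Gaussian vectors lie in $(-K,K)^{t-1}$ and have a good difference. Goodness is invariant under positive scaling. Let $K\to\infty$ and apply Lemma 4.1. ∎

## 5. Certifying incomparability

*Proof of Theorem 1.4.* Let $N=\int M_t(\mu_\psi)\otimes M_t(\mu_\psi)\,d\sigma(\psi)$. The density matrix $N/d_t^2$ describes $t$ copies of each of two states from the same random orbit, and these states are always comparable. The matrix $I/d_t^2$ describes an independent Haar pair. By (2.4) and orthogonality,
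$$\frac{\operatorname{tr}N^2}{d_t^2}=\iint\Big(\sum_{k=0}^t\beta_k(t)K_k(\psi,\phi)\Big)^2d\sigma\,d\sigma=\sum_{k=0}^t\beta_k(t)^2b_k\le\Phi(q^2).$$

The rejecting operator $0\preceq R\preceq I$ of a test satisfies $\operatorname{tr}(RN)/d_t^2\ge1-\delta_1$ and $\operatorname{tr}R/d_t^2=\delta_2$. Two applications of Cauchy–Schwarz give
$$1-\delta_1-\delta_2\le\frac{\|N-I\|_1}{2d_t^2}\le\frac12\sqrt{\Phi(q^2)-1},\qquad(1-\delta_1)^2\le\delta_2\,\Phi(q^2).$$
For $t\le D$ we have $\Phi(q^2)-1\le q^4/(1-2q^2)\le2(t/D)^4$. This proves the first assertion, which is trivial for $t>D$. If $t/D$ is bounded along a subsequence, then so is $\Phi(q^2)$, by (2.2). The second inequality then rules out $\delta_1+\delta_2\to0$.

Conversely, suppose $t/D\to\infty$, so that $q\to1$, and fix $\eta>0$. By (3.2) there is an even $L$ such that, with probability at least $1-\eta$, the differences $Z_r-Z_r'$ with $r\le L/2$ include one above $1$ and one below $-1$. Choose $K$ such that $\mathbb P[\max_{j\le2L}|g_j|\ge K]\le\eta$.

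The test measures $\hat\psi$ and $\hat\phi$. It accepts if both of the following hold:

- $|\xi_j(\hat\psi)|<K$ and $|\xi_j(\hat\phi)|<K$ for all $j\le2L$;
- the differences $Y_r(\hat\psi)-Y_r(\hat\phi)$ with $r\le L/2$ include one above $1$ and one below $-1$.

By Theorem 3.1(2), we have $\limsup\delta_2\le3\eta$.

Suppose that some sequence of comparable pairs is accepted with probability bounded away from zero. By Lemma 3.4(1), the values $\xi_j(\psi)$ and $\xi_j(\phi)$ with $j\le2L$ are bounded. By Lemma 3.4(3), the true differences $Y_r(\psi)-Y_r(\phi)$ must then eventually take both signs. This contradicts comparability, so $\delta_1\to0$. Letting $\eta$ tend to zero sufficiently slowly completes the proof. ∎

## 6. Trigonometric estimates

We prove Lemma 4.1 by confining $\mathcal L_g$ to a symmetric tube and then shifting it. This is a standard route to lower bounds for Gaussian persistence; see for example [9]. All implicit constants in this section are absolute. Put $\vartheta=\min(\theta,\pi-\theta)$ and $\Psi(\theta)=\min(\vartheta^2,t\vartheta^3)$.

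**Lemma 6.1.** *There is $v^*$ with $\|v^*\|_2^2\lesssim\log t$ and $\mathcal L_{v^*}\gtrsim\Psi$ on $[0,\pi]$.*

*Proof.* Let $N=\lfloor t/2\rfloor$ and $F(\theta)=\sin\theta\sum_{k=1}^Nk^{-2}\sin^2k\theta$. The terms with $k\le\pi/(2\vartheta)$ show that $F\gtrsim\Psi$. The identity $\cot\theta\,\sin^2k\theta=\sum_{1\le j<k}\sin2j\theta+\frac12\sin2k\theta$ gives
$$\frac{F'(\theta)}{\sin\theta}=\sum_{j=1}^Na_j\sin2j\theta,\qquad a_j=\frac1j+\frac1{2j^2}+\sum_{j<k\le N}\frac1{k^2}\le\frac3j .$$
So $F=\mathcal L_{v^*}$, where $v_{2j}^*=\sqrt{2j}\,a_j$ and the odd coordinates vanish. ∎

**Lemma 6.2.** *There are absolute constants $C_1,C_2$ such that $\mathbb P\big[|\mathcal L_g|\le C_1\Psi\text{ on }[0,\pi]\big]\ge t^{-C_2}$.*

*Proof.* Let $\tau\le\pi/2$. On $[0,\tau]$ we have $|s_j'|\le\tau\min(1,j\tau)$ and $|s_j|\le\min(2\tau/j,\,j\tau^3)$, where the bound $2\tau/j$ comes from integration by parts. Let $F$ be the part of $\mathcal L_g$ with indices $J\le j<2J$. Since $F(0)=0$,
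$$\mathbb E\sup_{[0,\tau]}F^2\le2\int_0^\tau\big(\mathbb EF(\theta)^2\;\mathbb EF'(\theta)^2\big)^{1/2}d\theta\lesssim\tau^4\min\big((J\tau)^{-1},(J\tau)^2\big).$$
Summing the square roots over dyadic $J\le t$ gives $\mathbb E\sup_{[0,\tau]}|\mathcal L_g|\lesssim\Psi(\tau)$. So the supremum of $|\mathcal L_g|/\Psi$ over $[\tau/2,\tau]$ has bounded mean.

The same is true over $(0,1/t]$. To see this, put $S(\theta)=\sum_jg_jj^{-1/2}\sin j\theta$. On that interval,
$$|\mathcal L_g(\theta)|\le\theta^3\Big(|S'(0)|+\int_0^{1/t}|S''|\Big),$$
and the bracket has mean $O(t)$.

Since $s_j(\pi-\theta)=(-1)^js_j(\theta)$, the reflected intervals obey the same bounds. We can therefore cover $[0,\pi]$ by $O(\log t)$ intervals, on each of which $|\mathcal L_g|\le C_1\Psi$ with probability at least $1/2$. These events are closed symmetric convex sets in $g$. Royen's Gaussian correlation inequality [16] says that the probability of an intersection of such sets is at least the product of their probabilities. ∎

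*Proof of Lemma 4.1.* Let $E$ be the symmetric set in Lemma 6.2. Let $v$ be a constant multiple of $v^*$ with $\mathcal L_v\ge2C_1\Psi$. Every vector in $E+v$ is good. By the symmetry of $E$,
$$\mathbb P[g\in E+v]=e^{-\|v\|_2^2/2}\,\mathbb E\big[\mathbf 1_E(g)\cosh\langle g,v\rangle\big]\ge e^{-\|v\|_2^2/2}\,t^{-C_2}\ge t^{-C}.\qquad∎$$

## References

[1] S. Aaronson, A. Bouland, B. Fefferman, S. Ghosh, U. Vazirani, C. Zhang and Z. Zhou, *Quantum pseudoentanglement*, ITCS 2024.

[2] F. A. Berezin, *General concept of quantization*, Comm. Math. Phys. 40 (1975).

[3] J. Breuer and M. Duits, *Central limit theorems for biorthogonal ensembles and asymptotics of recurrence coefficients*, J. Amer. Math. Soc. 30 (2017); arXiv:1309.6224.

[4] T. Cabanal-Duvillard, *Fluctuations de la loi empirique de grandes matrices aléatoires*, Ann. Inst. H. Poincaré Probab. Statist. 37 (2001).

[5] A. Carbery and J. Wright, *Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$*, Math. Res. Lett. 8 (2001).

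[6] K. Chen, Q. Wang and Z. Zhang, *Local test for unitarily invariant properties of bipartite quantum states*, arXiv:2404.04599.

[7] F. D. Cunden, P. Facchi, G. Florio and G. Gramegna, *Volume of the set of LOCC-convertible quantum states*, J. Phys. A 53 (2020).

[8] J. Czartowski, D. Goyeneche, M. Grassl and K. Życzkowski, *Isoentangled mutually unbiased bases, symmetric quantum measurements, and mixed-state designs*, Phys. Rev. Lett. 124 (2020).

[9] N. Feldheim, O. Feldheim and S. Nitzan, *Persistence of Gaussian stationary processes: a spectral perspective*, Ann. Probab. 49 (2021).

[10] A. W. Harrow, *Approximate orthogonality of permutation operators, with application to quantum information*, Lett. Math. Phys. 114 (2024).

[11] M. Hayashi, *Asymptotic estimation theory for a finite-dimensional pure state model*, J. Phys. A 31 (1998).

[12] V. Jain, M. Kwan and M. Michelen, *Entangled states are typically incomparable*, arXiv:2406.03335.

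[13] I. G. Macdonald, *Symmetric functions and Hall polynomials*, 2nd ed., Oxford University Press, 1995.

[14] M. A. Nielsen, *Conditions for a class of entanglement transformations*, Phys. Rev. Lett. 83 (1999).

[15] R. O'Donnell and J. Wright, *Quantum spectrum testing*, STOC 2015; arXiv:1501.05028.

[16] T. Royen, *A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions*, Far East J. Theor. Stat. 48 (2014).

[17] W. Rudin, *Function theory in the unit ball of $\mathbb C^n$*, Springer, 1980.

## Appendix A. The central limit theorem for the Haar measure

We prove Theorem 3.1. The fact that Chebyshev polynomials diagonalise Wishart fluctuations goes back to [4]. To handle all ratios $m/n$ at once, we use the following case of [3, Corollary 2.2].

*Consider $n$-point orthogonal polynomial ensembles with Jacobi matrices $J=J^{(n)}$. Suppose that $J_{n+r,n+r}\to0$ and $J_{n+r,n+r+1}\to1$ for each fixed integer $r$. Then for each real polynomial $f$, the centred linear statistic of $f$ converges in distribution to $\mathcal N(0,\sum_{j\ge1}j\hat f_j^2)$.*

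Write $\rho_\psi=W/\operatorname{tr}W$, where $W=HH^\dagger$ and $H$ is an $n\times m$ matrix of independent standard complex Gaussians. The trace is independent of $\rho_\psi$. The eigenvalues of $W$ form the orthogonal polynomial ensemble with weight $x^{m-n}e^{-x}$. For $V=(W-(n+m)I)/\sqrt D$, the Laguerre recurrence gives
$$J_{i,i}=\frac{2i+1-2n}{\sqrt D},\qquad J_{i-1,i}=\frac{\sqrt{i(i+m-n)}}{\sqrt D},$$
with indices starting at zero.

Put $c_j=\mathbb E\operatorname{tr}\Gamma_j(V)$. By the quoted result and the Cramér–Wold device, the variables $(\operatorname{tr}\Gamma_j(V)-c_j)/\sqrt j$, $j\ge1$, converge jointly to independent standard Gaussians $g_j$. The first of these variables is $\zeta=(\operatorname{tr}W-D)/\sqrt D$.

For $i\le n$ we have $\sqrt{i(i+m-n)}\le\sqrt D-(n-i)$. So the rows of $J$ with index at most $n+k$ have absolute sums at most $2+O(k/n)$. Consequently
$$|\mathbb E\operatorname{tr}V^k|=\Big|\sum_{i<n}(J^k)_{ii}\Big|\le n\big(2+O(k/n)\big)^k.\tag{A.1}$$
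Taking $k$ even and of order $\sqrt n$ shows that $\|V\|_{\rm op}\le2+o(1)$ in probability.

We now normalise the trace; the following error terms are all in probability. We have
$$X=V-\zeta\rho_\psi,$$
and $\|\rho_\psi\|_{\rm op}=O(1/n)$. Hence $\|X\|_{\rm op}\le2+o(1)$. Since these matrices commute, Taylor's formula gives
$$\operatorname{tr}\Gamma_j(X)=\operatorname{tr}\Gamma_j(V)-\zeta\int\Gamma_j'\,d\omega_\psi+o(1).$$
The integral equals $D^{-1/2}\operatorname{tr}(V\Gamma_j'(V))+\lambda_*\operatorname{tr}\Gamma_j'(V)+o(1)$. By the central limit theorem and (A.1), this is $\kappa_j+o(1)$ for a bounded deterministic sequence $\kappa_j$.

Fix $j\ge2$. Along a subsequence on which $\kappa_j\to\kappa$, the pair $(\operatorname{tr}\Gamma_j(X)-c_j,\ \zeta)$ converges in distribution to $(\sqrt j\,g_j-\kappa g_1,\ g_1)$. The two coordinates are independent before the limit, so $\kappa=0$.

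This proves the convergence in distribution in (2). It also shows that $\int U_{j-1}\,d\omega_\psi\to0$ for all $j\ge2$. So the moments of $\omega_\psi$ converge to those of $\omega$, which completes (1). Lemma 3.3 with $t=0$ shows that a tight sequence in $\mathcal P_j$ is bounded in every $L^r(\sigma)$, $r<\infty$. This gives the convergence of moments in (2).

For (3), let $f$ be $L$-Lipschitz. Then
$$|\operatorname{tr}f(X_\psi)-\operatorname{tr}f(X_\phi)|\le L\sqrt D\,\|\rho_\psi-\rho_\phi\|_1\le2L\sqrt D\,\|\psi-\phi\|_2 .$$
By Lévy's concentration inequality, $\operatorname{tr}f(X)-\mathbb E\operatorname{tr}f(X)$ is sub-Gaussian with variance proxy $O(L^2)$. Together with (1) and (2), this proves (3) for Lipschitz functions that agree with polynomials on $[-3,3]$. Every function allowed in (3) differs from one of these by a function with arbitrarily small Lipschitz constant. The same concentration bound and (3.1) then give the general case. ∎
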